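\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\noindent\textbf{Proof.}}{$\Box$\medskip}

\newcommand{\init}{\mathsf{init}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\wrong}{\mathsf{wrong}}
\newcommand{\combine}{\mathsf{combine}}
\newcommand{\arm}{\mathsf{arm}}
\newcommand{\tbl}{\mathsf{table}}
\newcommand{\emp}{\mathsf{empty}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\on}[1]{#1\mbox{-}\mathsf{on}}
\newcommand{\clear}[1]{#1\mbox{-}\mathsf{clear}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\res}{\upharpoonright}

\begin{document}
\title{A Short Proof of the Width Theorems for On-the-fly Macros}
\author{Claude}
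\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Gim\'enez introduced macro persistent Hamming width in order to place
\emph{Blocksworld-arm} and \emph{Towers of Hanoi} in one tractable class of
planning instances. We give a short and complete proof of their result.
Bounded width implies polynomial-time plan generation, after a necessary
correction to the definition that affects only partial goals.
Blocksworld-arm has width $10$ for every legal initial state and every goal.
Towers of Hanoi has width $6$, which improves the stated bound of $7$.
\end{abstract}

\section{Introduction}

The planner of Chen and Gim\'enez~\cite{cg} computes macros among the states
near its current state and uses them to move closer to the goal. Its power is
measured by \emph{macro persistent Hamming width} (MPH width). Their main
result has three parts \cite[Theorems 22, 23 and 25]{cg}: the planner solves
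instances of bounded MPH width in polynomial time, Blocksworld-arm has MPH width
$10$, and Towers of Hanoi has MPH width $7$. We prove all three, as
Theorems~\ref{thm:alg}, \ref{thm:blocks} and~\ref{thm:hanoi}, without using any
result of~\cite{cg}.

The first part is a short fixed-point argument, which we retain. The difficulty
lies in the two domains. First, each macro must be \emph{condition-minimal},
which requires comparing it with every combination of actions that has the same
effect. This comparison is only outlined in~\cite{cg}. Second, a Blocksworld
state must be improved without losing any goal already achieved. The sketch
in~\cite{cg} uses a lemma with seven cases and then five further cases, and
treats only the empty arm.

\paragraph{Our proof.}
Three observations shorten the argument.
\begin{itemize}
\item In both domains there is a weight on states that no action increases.
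Between two states of equal weight, a macro is determined by the set of
variables it mentions. Condition-minimality then just says that these variables
are unavoidable.
\item A macro may be derived at any nearby state, even a physically impossible
one. We can thus declare a block or a disk to be clear, and need not keep track
of where its load has gone.
\item A held block can be regarded as resting on itself. One exchange argument
then handles every position of the arm and every partial goal. It moves at most
four blocks, and the width is $1+4+4+1=10$.
\end{itemize}

\paragraph{Scope of the statements.}
The definition of width in~\cite{cg} contains a clause on variables outside the
goal, and with that clause the tractability theorem fails. We drop the clause;
Section~\ref{sec:width} gives the counterexample. Nothing changes for total
goals, and the two width bounds imply their versions under the original
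definition. In Blocksworld-arm we assume that the initial state is
\emph{legal}, that is, describes an actual arrangement of blocks, as is
implicit in~\cite{cg}.

\paragraph{Previous work.}
The algorithm and definitions come from~\cite{cg}, which extends~\cite{local}.
So do the recursive construction of tower moves and the idea of a separate
lemma for covering a clear block, including the device of inserting a pile
beneath a misplaced block. We know of no other proof of the width bounds.
Our weights are place invariants in the sense of Petri nets~\cite{murata}.
Exchanging two adjacent segments at three faulty links is familiar from sorting
by transpositions~\cite{bp}. Dismantling onto the table and then rebuilding is
the classical Blocksworld strategy~\cite{gn,st}. Jonsson~\cite{jonsson} solves a
different encoding of Towers of Hanoi with macros, and Lipovetzky and
Geffner~\cite{lg} study a different notion of width.

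\section{Preliminaries}

A planning instance $(V,\init,\goal,A)$ has a finite set $V$ of variables with
finite domains. A \emph{partial state} $p$ assigns values to a set
$\vars(p)\subseteq V$, and we view it as a set of \emph{atoms} $v=x$. It is a
\emph{state} if $\vars(p)=V$. Here $\init$ is a state and $\goal$ is a partial
state; the \emph{goal states} are those containing $\goal$. The set $H(s,k)$
consists of the states differing from $s$ in at most $k$ variables.

An \emph{action} is a pair $a=\langle\pre(a);\post(a)\rangle$ of partial states,
and $A$ is a set of actions. If $\pre(a)\subseteq r$, then $a$ is
\emph{applicable} at the state $r$, and $r[a]$ is $r$ overwritten by $\post(a)$.
Otherwise $r[a]=r$. The action \emph{mentions} the variables in
$\vars(a)=\vars(\pre(a))\cup\vars(\post(a))$, and \emph{reads} those in
$\vars(\pre(a))$. A \emph{plan} is a sequence of actions. A \emph{run} from $r$
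to $r'$ is a plan of actions in $A$, each applicable in turn, that leads from $r$
to $r'$. A state is \emph{reachable} if there is a run to it from $\init$, and
the instance is \emph{solvable} if some goal state is reachable.

Suppose that $a$ and $a'$ are applicable in succession at some state. The
precondition of $\combine(a,a')$ consists of $\pre(a)$ and the atoms of
$\pre(a')$ on variables outside $\vars(a)$. Its postcondition is $\post(a)$
overwritten by $\post(a')$, with the atoms of the new precondition removed. This
action is applicable exactly where $a,a'$ are applicable in succession, has the
same effect, and mentions $\vars(a)\cup\vars(a')$.

A \emph{combination} is an action built from $A$ by zero or more uses of
$\combine$. By induction, a combination $c$ applicable at $r$ unfolds into a run
from $r$ to $r[c]$ that mentions the same variables. Moreover, $c$ reads $v$
exactly when the first action of this run to mention $v$ reads it. We call
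$(r,c,r[c])$ a \emph{transition}.

\section{Macro Computation Algorithm}

Write $a\preceq a'$ if $\pre(a)\subseteq\pre(a')$ and
$\post(a)\subseteq\post(a')$. The procedure \texttt{compute\_macros}$(S,A)$
of~\cite{cg} maintains a directed graph on a set $S$ of states, initially without
edges. Each edge has one action as its label. When an action $a$ is
\emph{offered} to a pair $(r,r')$, it becomes the label of that pair if there is
no edge yet or if $a$ is strictly below the present label. A round makes the
following offers.
\begin{description}
\item[Apply.] For each action $a$ that is a label or lies in $A$, and each
$r\in S$ with $r\ne r[a]\in S$, offer $a$ to $(r,r[a])$.
\item[Transitive.] For all edges $(r,q)$ and $(q,r')$, with labels $a$ and $a'$,
offer $\combine(a,a')$ to $(r,r')$.
\end{description}
The procedure stops after a round that changes nothing. At all times, each
labelled edge is a transition.

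\begin{definition}
A transition $(r,a,r')$ is \emph{condition-minimal} if $a\preceq c$ for every
combination $c$ with $r[c]=r'$. Inductively, a condition-minimal transition
$(r,a,r')$ with $r,r'\in S$ is \emph{derivable in $S$} if
\begin{enumerate}
\item $r\neq r'$, and $a$ lies in $A$ or is the action of a derivable transition; or
\item $a=\combine(a_1,a_2)$ for derivable transitions $(r,a_1,q)$ and $(q,a_2,r')$.
\end{enumerate}
An action is \emph{derivable in $S$} if it lies in $A$ or is the action of such
a transition.
\end{definition}

These are the $(S,A)$-derivable actions of~\cite{cg}, where a sequence of uses of
the two rules is called a condition-minimal program. We include the actions of
$A$ explicitly; they are also needed for the comparison with persistent Hamming
width made there. Enlarging $S$ preserves derivability.

\begin{lemma}\label{lem:found}
Every transition derivable in $S$ is a labelled edge of the final graph.
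\end{lemma}

\begin{pf}
Let $(r,a,r')$ be derivable. By induction its premises are in the final graph, so
the last round offered $a$ to $(r,r')$ without effect. Hence this pair has a label
$c$, and $a$ is not strictly below $c$. Condition-minimality gives $a\preceq c$,
so $a=c$.
\end{pf}

\paragraph{Recognizing derivable actions.}
Give each atom a nonnegative weight, and let $w(p)$ be the total weight of a
partial state $p$.

\begin{definition}
We call $w$ a \emph{weighting} if, for every $a\in A$, the atoms of $\pre(a)$ have
positive weight, $\pre(a)\cap\post(a)=\emptyset$, and
\[ w(\post(a))=w\bigl(\pre(a)\res\vars(\post(a))\bigr). \]
A transition $(r,a,r')$ is \emph{tight} if $r\ne r'$, $w(r)=w(r')$, and every run
from $r$ to $r'$ mentions all of $\vars(a)$.
\end{definition}

Under a weighting, an action of $A$ lowers the weight of a state by exactly the
weight of the atoms that it overwrites without reading them. In particular,
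weight never increases along a run.

\begin{lemma}\label{lem:tight}
Fix a weighting. Let $a_1,\dots,a_m$ be derivable in $S$ and lead successively
through states $r_0,\dots,r_m\in S$. Put $c_1=a_1$ and
$c_j=\combine(c_{j-1},a_j)$. If every \emph{step} $(r_{j-1},a_j,r_j)$ and every
\emph{prefix} $(r_0,c_j,r_j)$ is tight, then $c_m$ is derivable in $S$.
\end{lemma}

\begin{pf}
It suffices to show that a tight transition $(r,a,r')$ is condition-minimal, for
then rule~1 derives the steps and rule~2 derives the prefixes.

Let $c$ be any combination with $r[c]=r'$. Since $r\neq r'$, it is applicable and
unfolds into a run. This run loses no weight, so it never overwrites an atom of
positive weight without reading it. Atoms of weight zero are never read. Thus the
first action to mention a variable $v$ reads it exactly when the atom $v=r(v)$ has
positive weight. As $\pre(c)$ and $\post(c)$ are disjoint, we obtain
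\begin{align*}
\pre(c)&=\{\mbox{atoms of $r\res\vars(c)$ with positive weight}\},\\
\post(c)&=(r'\res\vars(c))\setminus\pre(c).
\end{align*}
Both sets grow with $\vars(c)$. The same formulas hold for $a$, and
$\vars(a)\subseteq\vars(c)$ by tightness. Hence $a\preceq c$.
\end{pf}

\section{Examples}

\paragraph{Blocksworld-arm.}
Let $B$ be the set of blocks. There is a variable $\arm$ with values in
$B\cup\{\emp\}$. Each block $b$ has two variables: $\on b$, with values in
$B\cup\{\tbl,\arm\}$, and $\clear b$, with values $\T,\F$. For each block $b$ and
each $x\in(B\setminus\{b\})\cup\{\tbl\}$ there are actions
\begin{align*}
\mathsf{take}_{b,x}=\langle&\arm=\emp,\ \clear b=\T,\ \on b=x;\\
 &\arm=b,\ \clear b=\F,\ \on b=\arm,\ \clear x=\T\rangle,\\
\mathsf{put}_{b,x}=\langle&\arm=b,\ \clear x=\T;\\
 &\arm=\emp,\ \clear b=\T,\ \on b=x,\ \clear x=\F\rangle.
\end{align*}
Here and below, any reference to $\clear\tbl$ is omitted. These are the pickup,
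unstack, putdown and stack actions of~\cite{cg}. We use the following weights,
where $b,c$ are blocks; all other atoms have weight $0$.
\[
\begin{array}{c|c|c|c|c}
\arm=\emp&\clear b=\T&\on b=\tbl&\on b=c&\arm=b\\\hline
1&1&1&2&3
\end{array}
\]
This is a weighting: both sides of the required equation are $3$ if $x=\tbl$, and
$4$ otherwise.

A state is \emph{legal} if it describes towers standing on the table and at most
one held block, the clear blocks being the tops of the towers. The actions of $A$
preserve legality. A \emph{pile} of $s$ is a nonempty sequence of blocks
$P=(b_1,\dots,b_m)$ with $s(\on{b_j})=b_{j+1}$ for $j<m$.

Fix a legal state $s$ and a value $\alpha\in\{\emp,s(\arm)\}$. Let $P$ be a pile of
$s$, let $x,y\in(B\setminus P)\cup\{\tbl\}$ be distinct, and suppose that
$\alpha\notin P\cup\{x,y\}$. Define the state $[P,x,y]$ by overwriting $s$ with
\[ \arm=\alpha,\quad \clear{b_1}=\T,\quad \on{b_m}=x,\quad \clear x=\F,\quad \clear y=\T. \]
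This state need not be legal.

\begin{lemma}\label{lem:pile}
Some action $M(P,x,y)$, derivable in $H(s,7)$, takes $[P,x,y]$ to $[P,y,x]$ with no
loss of weight. It mentions only $\arm$, $\clear x$, $\clear y$, and the variables
of the blocks in $P\cup\{\alpha\}$.
\end{lemma}

\begin{pf}
We use induction on $m$. Write $b=b_m$ and start at $[P,x,y]$. If $m=1$, execute
\[ \mathsf{put}_{\alpha,\tbl},\quad \mathsf{take}_{b,x},\quad
   \mathsf{put}_{b,y},\quad \mathsf{take}_{\alpha,\tbl}, \]
omitting the first and last actions if $\alpha=\emp$. Only atoms of weight zero are
overwritten unread. If $m>1$, put $P'=(b_1,\dots,b_{m-1})$ and execute
\[ M(P',b,\tbl),\quad M((b),x,y),\quad M(P',\tbl,b). \]
Each of these finds the variables it mentions as in its own starting state, so it
has the intended effect and loses no weight. Both sequences end at $[P,y,x]$.
Besides the five overwritten variables, they change at most two: the variables of
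$\alpha$ if $m=1$, and $\on{b_{m-1}}$ and $\clear b$ if $m>1$. So they stay in
$H(s,7)$.

To apply Lemma~\ref{lem:tight}, consider a step or a prefix and any run with the
same endpoints. The run mentions $\arm$ and every variable on which the endpoints
differ. It also mentions both variables of any block that it moves or that is held
at its start. For $m=1$ this accounts for all the required variables.

For $m>1$, the endpoints of the first and third steps differ on $\on{b_{m-1}}$.
Those of the second step and of the two longer prefixes differ on $\on{b_m}$. Now
if $b_j$ starts out neither clear nor held, with $b_{j-1}$ the only block on it,
then it cannot move until $b_{j-1}$ has moved. Indeed, nothing can be put on $b_j$
before it is cleared, and only $\mathsf{take}_{b_{j-1},b_j}$ can first clear it.
So the run moves all of $P'$ for the first and third steps, $b$ for the second
step, and all of $P$ for the longer prefixes. The remaining required clear
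variables differ at the endpoints. Thus all steps and prefixes are tight.
\end{pf}

The effect of an action depends only on the variables it mentions. Hence
$M(P,x,y)$ moves $P$ from $x$ to $y$ in \emph{every} legal state in which
$\arm=\alpha$, the pile $P$ rests on $x$ with its top clear, and $y$ is clear or is
the table.

\paragraph{Towers of Hanoi.}
The \emph{positions} are the disks $d_1<\dots<d_\ell$ and three pegs
$p_1,p_2,p_3$, which are larger than all disks. Each disk $d$ has a variable
$\on d$, and each position $x$ has a variable $\clear x$. For a disk $d$ and
positions $x,y$, all distinct and with $d<y$, there is an
action\footnote{The formula in~\cite{cg} also admits $x=y$, which does not define
an action, and $x=d$. The latter requires $\on d=d$, which holds in none of our
states and is set by no action.}
\begin{align*}
\move_{d,x,y}=\langle&\clear d=\T,\ \clear y=\T,\ \on d=x;\\
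&\clear y=\F,\ \clear x=\T,\ \on d=y\rangle.
\end{align*}
In $\init$ all disks form a tower on $p_1$, and in the total state $\goal$ they
form a tower on $p_3$. Giving weight $0$ to the atoms $\clear x=\F$ and weight $1$
to all others defines a weighting. So the number of clear positions never
increases.

For distinct positions $x,y,z>d_i$, let $[i,x,y,z]$ be the state in which
$\on{d_i}=x$, all other on-variables are as in $\init$, and exactly $d_1,y,z$ are
clear. Again this state need not be reachable.

\begin{lemma}\label{lem:hanoi}
Some action $T_i(x,y,z)$, derivable in $H(\init,6)$, takes $[i,x,y,z]$ to
$[i,y,x,z]$. It mentions only the variables of $d_1,\dots,d_i$, the variables
$\clear x$ and $\clear y$, and, if $i>1$, $\clear z$.
\end{lemma}

\begin{pf}
Let $T_1(x,y,z)=\move_{d_1,x,y}$. For $i>1$, start at $r_0=[i,x,y,z]$ and execute
$T_{i-1}(d_i,z,y)$, $\move_{d_i,x,y}$ and $T_{i-1}(z,d_i,x)$. The states visited
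are as follows.
\[
\begin{array}{c|c|c|c}
 &\on{d_{i-1}}&\on{d_i}&\mbox{clear positions}\\\hline
r_0&d_i&x&d_1,y,z\\
r_1&z&x&d_1,d_i,y\\
r_2&z&y&d_1,d_i,x\\
r_3&d_i&y&d_1,x,z
\end{array}
\]
They have equal weight, and $r_3=[i,y,x,z]$. Each differs from $\init$ in at most
two on-variables and four clear variables.

Consider a step or a prefix and any run with the same endpoints. As for blocks,
a disk that is not clear and carries only its predecessor cannot move until that
predecessor has moved. So the run moves $d_1,\dots,d_{i-1}$ for the first and
third steps, $d_i$ for the second step, and $d_1,\dots,d_i$ for the longer
prefixes. It therefore mentions their variables. It also mentions the clear
variables of the source and the destination, since these change.

There remains the spare position $v$, which is clear at the start and is required
only when some disk $d\neq d_1$ must move. Suppose that the run never mentions
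$\clear v$. Nothing can be put on $d_1$, so when $d$ moves, four distinct positions
are clear: $d_1$, $v$, $d$, and the destination of $d$. But the run began with only
three. Thus all steps and prefixes are tight, and Lemma~\ref{lem:tight} applies.
\end{pf}

\section{Width}\label{sec:width}

Let $\wrong(s)$ be the set of variables $v\in\vars(\goal)$ with
$s(v)\ne\goal(v)$. A state $t$ \emph{dominates} $s$ if
$\wrong(t)\subseteq\wrong(s)$, and is an \emph{improvement} of $s$ if the
inclusion is strict.

\begin{definition}\label{def:width}
An instance has \emph{MPH width $k$} if it is unsolvable, or if from every
reachable non-goal state $s$ dominating $\init$, some plan of actions derivable in
$H(s,k)$ leads to an improvement of $s$ without leaving $H(s,k)$.
\end{definition}

The planner \texttt{solve\_mph} of~\cite{cg} starts at $s=\init$. While $s$ is not a
goal state, it calls \texttt{compute\_macros}$(H(s,k),A)$ and looks for an
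improvement $t$ reachable from $s$ in the resulting graph. If there is none, it
gives up. Otherwise it records the label of $(s,t)$, which is an edge because the
graph is transitively closed, and continues from $t$. Each combined label is stored
with pointers to the two actions from which it was made. The output is thus a
hierarchy of macros representing a plan over $A$.

In~\cite{cg}, dominance also requires agreement outside $\vars(\goal)$.
Improvements need not preserve this, and the next theorem would be false with that
requirement. Take Boolean variables $f,u,v_1,v_2,v_3$, initially $0$, with goal
$u=v_1=v_2=v_3=1$ and the two actions
\[ \langle f=0;\ f=u=1\rangle,\qquad \langle f=1;\ v_1=v_2=v_3=1\rangle. \]
The only reachable state dominating $\init$ would be $\init$ itself, so the width
would be $2$. Yet for $k=2$ the planner gives up after its first improvement.

\begin{theorem}\label{thm:alg}
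Fix $k\geq1$. On instances of MPH width $k$ in the sense of
Definition~\ref{def:width}, \texttt{solve\_mph} outputs a solution exactly when one
exists. It runs in time $O(n^{3k+2}d^{3k}(|A|+(nd)^{2k}))$, where $n=|V|$, $d$ is
the largest domain size, and each apply or transitive operation counts as one step,
as in~\cite{cg}.
\end{theorem}

\begin{pf}
Edges are transitions, so the current state $s$ is always reachable and any output
is a solution. Also $s$ always dominates $\init$. Suppose that the instance is
solvable and $s$ is not a goal state, and take the plan given by
Definition~\ref{def:width}. By Lemma~\ref{lem:found}, each of its actions is a final
label or lies in $A$. So each step that changes the state was offered in the last
round, and its endpoints are joined by an edge. The planner therefore finds an
improvement. There are at most $n$ iterations, since $\wrong(s)$ shrinks in each.

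Let $N=|H(s,k)|\le(nd)^k$. A label has at most $2n$ atoms and loses at least one
whenever it is replaced, so each call has $O(nN^2)$ rounds. A round takes
$O(N(|A|+N^2))$ steps. The total is $O(n^2N^3(|A|+N^2))$.
\end{pf}

\paragraph{Blocksworld.}

\begin{theorem}\label{thm:blocks}
Every Blocksworld-arm instance with a legal initial state has MPH width $10$. The
goal may be any partial state.
\end{theorem}

In a legal state $r$, let the \emph{support} $\sigma_r(b)$ be $r(\on b)$, except
that a held block is its own support. Legal states then correspond exactly to the
maps $\sigma:B\to B\cup\{\tbl\}$ in which no block has two preimages and there is no
cycle apart from at most one fixed point. The preimage of a block, if it has one, is
its \emph{cover}. A block is clear exactly when it has no cover; a held block covers
itself.

Fix a legal state $g$, and call $b$ \emph{misplaced} in $r$ if
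$\sigma_r(b)\ne\sigma_g(b)$. A legal state $t$ is \emph{safe for $r$} if it agrees
with $g$ on every variable on which $r$ does.

\begin{lemma}\label{lem:cover}
Let $x$ be clear in a legal state $r$ and covered in $g$. By changing at most two
supports one obtains a state, safe for $r$, in which $x$ is covered and no other
block is newly covered.
\end{lemma}

\begin{pf}
Call a misplaced block \emph{loose} if its support is the table or is clear in $g$.
Uncovering such a support does no harm. A loose block exists. Otherwise, let $L$ be
the set of misplaced blocks. Then $\sigma_r(L)\cup\{x\}$ consists of $|L|+1$ blocks,
each having a cover in $g$ that does not cover it in $r$. This gives $|L|+1$
misplaced blocks, which is absurd.

If a loose block is held or lies outside the tower of $x$, make $x$ its support.
Otherwise let $c$ be the highest loose block in that tower. Let $Q$ consist of the
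blocks from $c$ up to $x$, together with the held block if there is one. Every block
of $Q$ is covered in $g$: this is assumed for $x$, and any other exception would have
a loose cover that is held or lies above $c$.

If some misplaced block $e$ lies outside $Q$, insert the pile from $c$ to $x$
beneath it. That is, give $c$ the support $\sigma_r(e)$ and give $e$ the support $x$.
If there is no such $e$, then every block outside $Q$ has the same support in $g$ as
in $r$, and this support is outside $Q$. So in $g$ each block of $Q$ has its cover in
$Q$, and $Q$ is a union of cycles of $\sigma_g$. Hence $Q=\{x\}$, the arm is empty in
$r$, and $g$ holds $x=c$. Make $x$ its own support.

In each case the result is legal, only misplaced blocks change support, and only the
support of a loose block is uncovered. The variable $\arm$ changes only if it
disagreed with $g$.
\end{pf}

\begin{lemma}\label{lem:exchange}
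Let $s$ be legal and let $u$ be a variable with $s(u)\neq g(u)$. There is a state $t$,
safe for $s$ and with $t(u)=g(u)$, in which at most four blocks have changed support
and at most one block is newly covered.
\end{lemma}

\begin{pf}
Suppose that $u=\clear x$. If $g(u)=\F$, use Lemma~\ref{lem:cover}. If $g(u)=\T$, the
cover of $x$ is misplaced, and we make the table its support.

Otherwise we choose a misplaced block $b$. If $u=\on b$, it is that block. If $u=\arm$,
it is the block held in $g$ or, failing that, the block held in $s$. Put
$y=\sigma_g(b)$. If $y$ is a block with a cover in $s$, call this cover $e$; it is
misplaced and differs from $b$. Assignments to $e$ are omitted when it does not exist.
Reassign supports by
\[ b\mapsto y,\qquad e\mapsto\tbl. \]
The result is legal unless $y$ lies above $b$ in $s$, or $y=b$ and another block is
held. In the first event, let $q$ be a misplaced block above $b$ and no higher than
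$y$. One exists, since otherwise $\sigma_g$ would have a cycle through $b$ and $y$. In
the second event, let $q$ be the held block, which is also misplaced. In both events
use instead
\[ b\mapsto y,\qquad q\mapsto\sigma_s(b),\qquad e\mapsto\sigma_s(q). \]
This exchanges two adjacent piles of a tower, or exchanges $b$ with the held block, so
the result is legal.

Call the resulting state $r$. Only misplaced blocks have changed support, and $\arm$
has changed only if it disagreed with $g$. The choice of $b$ gives $r(u)=g(u)$. Only
$y$ can be newly covered, and it is covered in $g$. At most one block $x$ is newly
clear, namely $\sigma_s(b)$ under the first assignment, or $\sigma_s(q)$ under the
second when $e$ does not exist.

If there is no such $x$, or if it is clear in $g$, take $t=r$. Otherwise at most two
supports have changed so far, and we apply Lemma~\ref{lem:cover} to $r$ and $x$. This
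changes at most two more, keeps every agreement of $r$ with $g$, and returns $\clear x$
to its value in $s$.
\end{pf}

\begin{pf} (of Theorem~\ref{thm:blocks})
Assume that the instance is solvable, and let $g$ be a reachable goal state. Let $s$ be
a reachable non-goal state. Both are legal. Apply Lemma~\ref{lem:exchange} to some
$u\in\wrong(s)$. The resulting state $t$ is an improvement of $s$. Let $Z$ be the set of
blocks whose supports differ in $s$ and $t$, so that $|Z|\le4$.

Cut $s$ beneath each block of $Z$. Each such block becomes the bottom of a
\emph{piece}, which extends up to the next cut or to the top of its tower. A held block
of $Z$ is a piece by itself. Every piece is a pile of both $s$ and $t$. Now proceed as
follows.
\begin{enumerate}
\item If $s$ holds a block of $Z$, put it on the table.
\item Move the pieces to the table, working downwards in each tower of $s$.
\item Move them onto their supports in $t$, working upwards in each tower of $t$.
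\item If $t$ holds a block of $Z$, pick it up.
\end{enumerate}
Moves from the table to the table are skipped. The order ensures that each piece has a
clear top when it moves. Each destination block $\sigma_t(b)$ is clear after stage~2,
since a cover outside $Z$ would also cover it in $t$. Throughout stages 2 and~3 the arm
is empty or holds a block that is held in both $s$ and $t$. So Lemma~\ref{lem:pile}
performs each move by one action derivable in $H(s,7)\subseteq H(s,10)$.

This plan changes only $\arm$, the on-variables of $Z$, and the clear variables of the
blocks in $\sigma_s(Z)\cup\sigma_t(Z)$. A block in $\sigma_t(Z)\setminus\sigma_s(Z)$ is
newly covered, so there is at most one. Hence at most $1+4+4+1=10$ variables ever
change.
\end{pf}

\paragraph{Towers of Hanoi.}

\begin{theorem}\label{thm:hanoi}
For any number of disks, the Towers of Hanoi instance has MPH width $6$, and hence also
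MPH width $7$.
\end{theorem}

\begin{pf}
In a reachable state dominating $\init$, the disks form a single tower and $p_2$ is
clear. So the state is $\init=[\ell,p_1,p_3,p_2]$ or $\goal=[\ell,p_3,p_1,p_2]$. These
differ in three variables, and by Lemma~\ref{lem:hanoi} the action
$T_\ell(p_1,p_3,p_2)$, derivable in $H(\init,6)$, takes the first to the second.
\end{pf}

\begin{thebibliography}{9}
\bibitem{bp} V.~Bafna and P.~A. Pevzner. Sorting by transpositions.
\emph{SIAM Journal on Discrete Mathematics}, 11(2):224--240, 1998.

\bibitem{local} H.~Chen and O.~Gim\'enez. Act local, think global: Width notions for
tractable planning. In \emph{ICAPS}, pages 73--80, 2007.

\bibitem{cg} H.~Chen and O.~Gim\'enez. On-the-fly macros. arXiv:0810.1186, 2008. Also in
\emph{Logic, Language, Information and Computation}, Springer, 2009. Our numbering and
comparisons refer to the arXiv version.

\bibitem{gn} N.~Gupta and D.~S. Nau. On the complexity of blocks-world planning.
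\emph{Artificial Intelligence}, 56:223--254, 1992.

\bibitem{jonsson} A.~Jonsson. The role of macros in tractable planning.
\emph{Journal of Artificial Intelligence Research}, 36:471--511, 2009.

\bibitem{lg} N.~Lipovetzky and H.~Geffner. Width and serialization of classical planning
problems. In \emph{ECAI}, 2012.

\bibitem{murata} T.~Murata. Petri nets: Properties, analysis and applications.
\emph{Proceedings of the IEEE}, 77(4):541--580, 1989.

\bibitem{st} J.~Slaney and S.~Thi\'ebaux. Blocks World revisited.
\emph{Artificial Intelligence}, 125:119--153, 2001.
\end{thebibliography}

\end{document}
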